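# Quantum Contextual Families: Entailment and Undecidability of Functional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional dependencies (FDs) obey Armstrong's axioms in a single relation, but lose transitivity in locally consistent families of relations. Quantum experiments produce families that lie between these two cases. We ask which inferences between FDs hold for families arising from projective measurements with finitely many outcomes. Transitivity is valid, and entailment from unary FDs is classical. For general FDs, classical inference fails already in a variant of the GHZ experiment. Our main theorem translates systems of group equations into classically valid inferences that have a quantum counterexample exactly when the system has a non-trivial operator solution. The translation uses five fixed binary FDs, together with unary FDs and declarations that two variables are jointly measurable. It follows that quantum entailment is undecidable in finite dimension, and is neither recursively enumerable nor co-recursively enumerable in arbitrary dimension. Neither version has an effective sound and complete axiomatisation. Moreover, some inference holds in every finite dimension but fails in infinite dimension.

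## 1 Introduction

A functional dependency $X\to Y$ states that the values of the variables in $X$ determine those in $Y$. What follows from a set of FDs depends on how much of the data can be seen at once. If all variables are recorded in one relation, entailment is captured by Armstrong's axioms (Armstrong 1974). If they are recorded only in overlapping groups, called *contexts*, whose relations agree on the overlaps, then less can be inferred. Barlag, Hannula, Kontinen, Pardal and Virtema (2025) develop this locally consistent setting for relations annotated with elements of a monoid. They observe that transitivity fails, and they completely axiomatise unary FDs over binary contexts.

In quantum theory, a context is a set of observables that can be measured together. The resulting distributions are locally consistent, but need not be marginals of one global distribution (Abramsky and Brandenburger 2011). This is a main motivation of Barlag et al. Their entailment relation, however, ranges over all locally consistent families, many of which no quantum experiment produces. This suggests a question that, to our knowledge, has not been posed: *which inferences between FDs are valid in quantum theory?* Such an inference mentions no probabilities, no outcomes and no particular functions. It speaks only of what determines what.

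The counterexamples to transitivity turn out not to be quantum. One might therefore expect quantum families to obey classical reasoning about FDs. The next example shows otherwise.

**Example 1.** Each of three experimenters $i=1,2,3$ measures either $x_i$ or $y_i$, and a fourth measures $c$. All outcomes are $\pm1$. A source chooses at random between two preparations, with the possible outcomes shown in Figure 1. The first is the Greenberger–Horne–Zeilinger (GHZ) experiment (Mermin 1990), and the second is deterministic. The combined family satisfies
$$y_2y_3\to x_1,\qquad y_1y_3\to x_2,\qquad y_1y_2\to x_3,\qquad x_1x_2x_3\to c .$$
Classically, these FDs entail $y_1y_2y_3\to c$. Yet $(y_1,y_2,y_3)=(1,1,1)$ occurs with both values of $c$.

| Context | First preparation | Second preparation |
|---|---|---|
| $y_2y_3x_1$ (and its cyclic shifts) | all tuples with $x_1=y_2\cdot y_3$ | $(1,1,1)$ |
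| $x_1x_2x_3c$ | all tuples with $x_1\cdot x_2\cdot x_3=c=-1$ | $(1,1,1,1)$ |
| $y_1y_2y_3c$ | all tuples with $c=-1$ | $(1,1,1,1)$ |

*Figure 1: A quantum family violating a classical inference.*

The ingredients of this example are known. Entropic inequalities test contextuality without referring to outcome labels (Fritz and Chaves 2013), and they admit a version of the GHZ paradox (Raeisi, Kurzyński and Kaszlikowski 2014). Chaves (2013) showed that mixing with a classical model can make contextuality visible to such tests. Ozawa (2006) proved that quantum perfect correlation is transitive. Dependence atoms have also been used to describe hidden variables and contextuality in team semantics (Albert and Grädel 2021; Abramsky, Puljujärvi and Väänänen 2021; Le Maguet 2026).

On the database side, FDs over pairwise consistent relations were studied by Cosmadakis and Kanellakis (1984), who ruled out axiomatisations of bounded arity. See Cosmadakis (1985) for undecidability results over possibly infinite relations. These results do not transfer to quantum families, which satisfy more inferences.

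On the quantum side, Slofstra (2019; 2020) proved that the existence of perfect strategies for non-local games is undecidable. Atserias, Kolaitis and Severini (2019) and Fritz (2021) derived consequences for operator satisfiability and quantum logic. In these problems the input prescribes which combinations of outcomes are allowed. An FD cannot prescribe this, since it leaves both the outcomes and the determining function open. A reduction to FDs must therefore recover a game from an arbitrary counterexample.

**Our Contributions.** We introduce quantum entailment of FDs, in finite and in arbitrary dimension. We first show that transitivity holds, and that entailment is classical when each non-trivial premise has at most one variable on its left-hand side.

We then show that five binary FDs change the picture completely. From a finite system of group equations we construct a classically valid inference. It has a quantum counterexample if and only if the system has a non-trivial operator solution over some finite group, and the same holds with both objects finite-dimensional. Combined with theorems of Slobodskoi and Slofstra, this gives the lower bounds in Table 1. It also gives an inference all of whose quantum counterexamples are infinite-dimensional, and which has such a counterexample. The construction uses general contexts, and we do not claim these lower bounds for Bell scenarios.

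| Premises, besides context declarations | Families | Entailment | Reference |
|---|---|---|---|
| unary, over binary contexts | locally consistent | reflexivity and cycle rule | Barlag et al. |
| at most one variable on the left | quantum | classical | Thm. 5 |
| arbitrary | quantum, separating state | classical inferences hold | Prop. 6 |
| unary and five binary | quantum, finite dimension | co-r.e., not r.e. | Thm. 14 |
| unary and five binary | quantum, any dimension | neither r.e. nor co-r.e. | Thm. 14 |

*Table 1: Summary of results; r.e. stands for recursively enumerable.*

## 2 Preliminaries

A *context* is a finite set of variables, and a *context set* is a finite set of contexts closed under subsets. We write sets of variables by juxtaposition. A *contextual $\mathbb R_{\ge0}$-family* assigns to each context a finitely supported non-negative weighting of its assignments, such that any two weightings have the same marginal on their common variables.

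A family satisfies an FD $X\to Y$ if $XY$ is a context and any two assignments in its support that agree on $X$ also agree on $Y$. An FD with one variable on the right is *unary* or *binary* if it has, respectively, one or two variables on the left. We write $x\leftrightarrow y$ for the two FDs $x\to y$ and $y\to x$. The trivial FD $X\to X$ is a *context dependency* (CD) and is abbreviated to $X$. It only declares that $X$ is a context, and it is *binary* if $|X|=2$.

For a finite set $\Sigma$ of FDs, $\mathrm{Conts}(\Sigma)$ is the least context set containing the variable set of each member of $\Sigma$. Following Barlag et al., $\Sigma\models_{\mathbb R_{\ge0}}\varphi$ means that every contextual $\mathbb R_{\ge0}$-family over $\mathrm{Conts}(\Sigma\cup\{\varphi\})$ satisfying $\Sigma$ satisfies $\varphi$.

We write $\Sigma\vdash_{\mathrm A}\varphi$ for classical derivability by Armstrong's axioms, with no restriction on contexts. Thus $\Sigma\vdash_{\mathrm A}X\to Y$ iff $Y\subseteq X^+$, where $X^+$ is the least superset of $X$ closed under the FDs of $\Sigma$.

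A *measurement* on a complex Hilbert space is a finite family of mutually orthogonal projections that sum to $I$. The projections are indexed by *outcomes* and may be zero. Two measurements *commute* if their projections do.

**Definition 2** (Quantum model). A *quantum model* over a context set consists of a Hilbert space $H$, a unit vector $\psi\in H$, and a measurement for each variable, such that variables in a common context commute. The projection for outcome $a$ of variable $x$ is written $[x=a]$.

If the variables of $X$ commute pairwise and $s$ is an assignment on $X$, put $[X=s]=\prod_{x\in X}[x=s(x)]$. The numbers $\|[X=s]\psi\|^2$ form the *distribution of $X$*. The distributions of the contexts form a contextual $\mathbb R_{\ge0}$-family, and the model satisfies an FD if this family does.

We write $\Sigma\models_{\mathrm q}\varphi$ if every quantum model over $\mathrm{Conts}(\Sigma\cup\{\varphi\})$ that satisfies $\Sigma$ satisfies $\varphi$. We write $\Sigma\models_{\mathrm{fin}}\varphi$ if this holds for all finite-dimensional models. A finite relation gives a model with diagonal measurements, so
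$$\models_{\mathbb R_{\ge0}}\ \subseteq\ \models_{\mathrm q}\ \subseteq\ \models_{\mathrm{fin}}\ \subseteq\ \vdash_{\mathrm A}.\tag{1}$$

**Remark 3.** Mixed states give the same entailment relations, by purification. Projectivity is essential: with arbitrary jointly measurable POVMs, every locally consistent family of distributions already arises in dimension one.

## 3 Quantum Entailment of Dependence

We begin with a geometric description of FDs. It explains why transitivity survives and where classical reasoning breaks down.

### 3.1 Dependence as Inclusion of Subspaces

For a set $X$ of pairwise commuting variables, let $V_X$ be the span of the vectors $[X=s]\psi$. Note that $V_{X'}\subseteq V_X$ for $X'\subseteq X$.

**Lemma 4.** *Suppose the variables of $XY$ commute pairwise. The following are equivalent.*

1. *The distribution of $XY$ satisfies $X\to Y$.*
2. *There is a function $f$ such that $[Y=t]\psi=\sum_{s:f(s)=t}[X=s]\psi$ for all $t$.*
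3. *$V_Y\subseteq V_X$.*

*Proof.* Assume item 1, and let $f$ witness the FD. Then $[X=s][Y=t]\psi$ equals $[X=s]\psi$ if $f(s)=t$, and is $0$ otherwise. Summing over $s$ gives item 2, which implies item 3.

Assume item 3 and write $[Y=t]\psi=\sum_s c_{s,t}[X=s]\psi$. Applying $[X=s]$ gives $[Y=t][X=s]\psi=c_{s,t}[X=s]\psi$. So each non-zero vector $[X=s]\psi$ is an eigenvector of every $[Y=t]$. These projections are orthogonal and sum to $I$, so exactly one of them fixes the vector and the others annihilate it. This gives item 1. ∎

Inclusion of subspaces is transitive regardless of contexts. We obtain the following extension of Ozawa's observation on perfect correlations.

**Theorem 5.** *For all sets of variables $X_1,\dots,X_n$,*
$$\{X_1\to X_2,\ \dots,\ X_{n-1}\to X_n\}\models_{\mathrm q}X_1\to X_n .$$
*Moreover, suppose each member of $\Sigma$ is a CD or has at most one variable on the left. Then $\Sigma\models_{\mathrm q}\varphi$, $\Sigma\models_{\mathrm{fin}}\varphi$ and $\Sigma\vdash_{\mathrm A}\varphi$ are equivalent for every FD $\varphi$.*

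*Proof.* The first claim is immediate from Lemma 4. For the second, by (1) it suffices to take a model of $\Sigma$ and assume $\Sigma\vdash_{\mathrm A}X\to Y$. Each variable added in the construction of $X^+$ is determined by one earlier variable or by $\emptyset$. By induction, $V_y\subseteq V_X$ for all $y\in X^+$. Since $XY$ is a context, Lemma 4 gives $X\to y$ for each $y\in Y$. ∎

Call $\psi$ *separating* if $M\psi=0$ implies $M=0$ for all $M$ in the algebra generated by the projections of the model. Purifications of full-rank density matrices are separating.

**Proposition 6.** *If a model with a separating state satisfies $\Sigma$, if $XY$ is one of its contexts, and if $\Sigma\vdash_{\mathrm A}X\to Y$, then it satisfies $X\to Y$.*

*Proof.* Item 2 of Lemma 4 now holds as an identity of operators. By induction, the projections of each $y\in X^+$ lie in the algebra generated by those of $X$. Hence $V_y\subseteq V_X$. ∎

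### 3.2 Failure of Classical Inference

For general states, $V_x\subseteq V_X$ and $V_{x'}\subseteq V_X$ need not imply $V_{xx'}\subseteq V_X$, even when $x$ and $x'$ commute. Our counterexamples exploit this by combining two models.

The *mixture* of two models with states $\psi_1,\psi_2$ is their direct sum, with state $(\psi_1\oplus\psi_2)/\sqrt2$. Its distributions are the averages of those of the two models, which gives the following.

**Lemma 7.** *In each context, the support of a mixture is the union of the two supports. In particular, an FD witnessed by the same function in both models holds in the mixture.*

**Example 8.** We realise Example 1. For the first model, take three qubits in the state $(|000\rangle-|111\rangle)/\sqrt2$. Let $x_i$ and $y_i$ be the Pauli measurements $\sigma_x$ and $\sigma_y$ on qubit $i$, and let $c$ be constantly $-1$. The state is fixed by $\sigma_x\otimes\sigma_y\otimes\sigma_y$ and its cyclic shifts, and is negated by $\sigma_x\otimes\sigma_x\otimes\sigma_x$. The distribution of $y_1y_2y_3$ is uniform. The second model is one-dimensional, with all outcomes $1$.

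In both models, each premise of Example 1 is witnessed by the product function. Their mixture is therefore a nine-dimensional counterexample.

## 4 From Group Equations to Dependencies

Example 8 is based on a system of parity equations that has a quantum solution but no classical one. We now give a general construction that works in both directions: solutions yield counterexamples, and counterexamples yield solutions.

### 4.1 Equation Systems

**Definition 9.** An *equation system* $\mathcal E$ consists of a finite set $N$ of *unknowns* with distinguished members $e$ and $j$, a set $T\subseteq N^3$ of *equations*, and a reflexive symmetric *compatibility* relation $\sim$ on $N$. We require:

- **(E1)** Unknowns in a common equation are compatible, and $e$ and $j$ are compatible with all unknowns.
- **(E2)** $(e,e,e)\in T$, and each $\alpha\in N$ has a *partner* $\alpha'\in N$ such that all orderings of $(\alpha,\alpha',e)$ are in $T$.

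The triple $(\alpha_0,\alpha_1,\alpha_2)$ is read as $\alpha_0\alpha_1\alpha_2=1$, and $e$ stands for the identity.

**Definition 10.** An *operator solution* of $\mathcal E$ over a finite group $G$ consists of a Hilbert space $L$, a unit vector $\eta\in L$, and measurements $(Q^\alpha_g)_{g\in G}$ and $(\bar Q^\alpha_g)_{g\in G}$ for $\alpha\in N$, such that:

- **(O1)** $Q^\alpha$ commutes with $Q^\beta$ whenever $\alpha\sim\beta$, and with $\bar Q^\beta$ for all $\beta$. Moreover, $Q^\alpha_g\eta=\bar Q^\alpha_g\eta$ for all $g$.
- **(O2)** For $(\alpha_0,\alpha_1,\alpha_2)\in T$, we have $Q^{\alpha_0}_{g_0}Q^{\alpha_1}_{g_1}Q^{\alpha_2}_{g_2}=0$ unless $g_0g_1g_2=1$.
- **(O3)** $Q^e_1=I$, and $Q^j_\gamma=I$ for some $\gamma\in G$.

The solution is *non-trivial* if $\gamma\ne1$, and *finite-dimensional* if $L$ is.

An ordinary solution in $G$ with $e=1$ is an operator solution with $L=\mathbb C$. Every system has the *trivial solution*, which assigns $1$ to all unknowns.

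### 4.2 The Translation

Throughout, the indices $i,l$ range over $\mathbb Z_3$. Fix the equations $t_e=(e,e,e)$ and $t_j=(j,j',e)$. We use the variables $u_i$ and $v_i$, the *keys* $k_{i,\alpha}$ and *mirror keys* $\bar k_{i,\alpha}$ for $\alpha\in N$, the variables $b_t$ for $t\in T$, and $b,p,z_1,z_2,z_3$. We abbreviate $k_{i,e}$ to $k_i$.

> **The set $\Sigma_{\mathcal E}$.** It contains the following FDs and CDs, for all values of the indices.
>
> **(F1)** $k_iu_i\to u_{i+1}$, $\quad u_0u_1\to k_0$, $\quad b_{t_j}k_{0,j}\to z_1$.
>
> **(F2)** $v_i\leftrightarrow u_i$, $\quad k_{i,\alpha}\leftrightarrow k_i$, $\quad\bar k_{i,\alpha}\leftrightarrow k_i$, $\quad b_t\leftrightarrow b$.
>
> **(F3)** $z_1\to z_2$, $\quad z_2\to z_3$, $\quad p\to b_{t_e}$, $\quad p\to k_0$.
>
> **(C1)** $k_{i,\alpha}k_{l,\beta}$ for $\alpha\sim\beta$, and $k_{i,\alpha}\bar k_{l,\beta}$ for all $\alpha,\beta$.
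>
> **(C2)** $u_iu_l$, $\quad u_ik_{l,\alpha}$, $\quad u_i\bar k_{l,\alpha}$.
>
> **(C3)** $b_tv_i$, $\quad b_tk_{i,\alpha_i}$, $\quad b_t\bar k_{i,\alpha_i}$, where $t=(\alpha_0,\alpha_1,\alpha_2)$.

Apart from the five binary FDs in (F1), the non-trivial members of $\Sigma_{\mathcal E}$ are unary FDs and binary CDs. Let $\varphi$ be the FD $p\to z_3$. Classically, $p$ determines $b_{t_e}$ and $k_0$, hence $b_{t_j}$ and $k_{0,j}$, and hence $z_1$, $z_2$ and $z_3$. Thus $\Sigma_{\mathcal E}\vdash_{\mathrm A}\varphi$.

**Theorem 11.** *Let $\mathcal E$ be an equation system.*

1. *$\Sigma_{\mathcal E}\not\models_{\mathrm q}\varphi$ iff $\mathcal E$ has a non-trivial operator solution over some finite group.*
2. *$\Sigma_{\mathcal E}\not\models_{\mathrm{fin}}\varphi$ iff $\mathcal E$ has a finite-dimensional non-trivial operator solution over some finite group.*

*A non-trivial solution over the two-element group yields a counterexample with at most four outcomes per variable.*

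The full proof is in Appendix A, and the idea is as follows. Think of $u_0,u_1,u_2$ as the corners of a triangle, and of $k_i$ as the step from $u_i$ to $u_{i+1}$. In the state $\psi$, all keys with index $i$ agree. Measuring $b$ may disturb the keys and destroy this agreement.

However, measuring $b$ has the same effect on $\psi$ as measuring $b_t$, which commutes with the three keys of the equation $t$. These keys therefore still close the triangle. The variables $v_i$ ensure that the same sets of corner values serve for every $t$. So, after $b$ is measured, the outcomes of the keys act as permutations that solve $\mathcal E$. If this solution is always trivial, then $k_{0,j}$ and $k_0$ still agree, and $\varphi$ follows.

The use of three copies of each unknown is in the spirit of encodings of groups by Dowling geometries (see Kühne and Yashfe 2022).

## 5 Undecidability and the Role of Dimension

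We apply Theorem 11 to two kinds of equation systems. In the first kind, all unknowns are compatible.

**Lemma 12.** *From a finite presentation of a group $\Gamma$ and a word $w$, one can compute an equation system for which the following are equivalent:*

1. *it has a non-trivial operator solution;*
2. *it has a one-dimensional non-trivial operator solution;*
3. *$w$ is non-trivial in some finite quotient of $\Gamma$.*

*Proof.* The unknowns are the following elements of the free group: the identity $e$, the generators, all prefixes of the relators and of $j:=w$, and the inverses of all these. The equations are the triples of unknowns whose product in the free group is the identity or a relator. All unknowns are compatible, and $\alpha'=\alpha^{-1}$.

By induction on prefixes, the ordinary solutions in a group $G$ with $e=1$ are exactly the assignments induced by homomorphisms $\Gamma\to G$. So items 2 and 3 are equivalent, and item 2 implies item 1.

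In any operator solution all the $Q^\alpha$ commute, so some product $\prod_\alpha Q^\alpha_{g_\alpha}$ is non-zero. By (O2) and (O3), $(g_\alpha)_\alpha$ is an ordinary solution with $g_e=1$ and $g_j=\gamma$. So item 1 implies item 2. ∎

The second kind comes from a linear system $Mx=d$ over $\mathbb Z_2$. Its *solution group* is generated by $x_1,\dots,x_n$ and $J$, subject to the following relations. All generators square to $1$, the generator $J$ is central, variables occurring in a common row commute, and the product of the variables of row $r$ is $J^{d_r}$. The next lemma adapts the correspondence of Cleve, Liu and Slofstra (2017).

**Lemma 13.** *From a linear system with solution group $\Gamma$, one can compute an equation system with the following properties.*

1. *If $J\ne1$ in $\Gamma$, it has a non-trivial operator solution over $\{\pm1\}$.*
2. *A non-trivial operator solution over any finite group yields a unitary representation of $\Gamma$ that does not send $J$ to $I$. The representation is finite-dimensional if the solution is.*

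*Proof.* A *block* is a set $\{J,x_m\}$, or the set $B_r$ consisting of $J$ and the variables of row $r$. Let $R_r\subseteq B_r$ consist of the variables of row $r$, together with $J$ if $d_r=1$.

The unknowns are the subsets of blocks, with $e=\emptyset$ and $j=\{J\}$. Two unknowns are compatible if they lie in a common block. The equations are the triples of subsets of one block with empty symmetric difference, and the triples of subsets of $B_r$ with symmetric difference $R_r$. Conditions (E1) and (E2) hold with $\alpha'=\alpha$.

For item 1, let $\lambda$ and $\rho$ be the left and right regular representations of $\Gamma$. Let $L$ be the $(-1)$-eigenspace of $\lambda(J)$ in $\ell^2(\Gamma)$, and put $\eta=(\delta_1-\delta_J)/\sqrt2$. Let $g_\alpha\in\Gamma$ be the product of the elements of $\alpha$, and define on $L$
$$Q^\alpha_{\pm1}=\tfrac12(I\pm\lambda(g_\alpha)),\qquad \bar Q^\alpha_{\pm1}=\tfrac12(I\pm\rho(g_\alpha)).$$
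Since $g_\alpha^2=1$ and $J$ is central, $\lambda(g_\alpha)\eta=\rho(g_\alpha)\eta$. The relations of $\Gamma$ give the rest of (O1)–(O3), with $\gamma=-1$.

For item 2, let $\lambda_G$ be the left regular representation of $G$. Define unitaries $U_\alpha=\sum_gQ^\alpha_g\otimes\lambda_G(g)$ on $L\otimes\ell^2(G)$. Then $U_e=I$, and (O2) gives $U_{\alpha_0}U_{\alpha_1}U_{\alpha_2}=I$ for each equation. Hence $U_\alpha^2=I$ and $U_{R_r}=I$, and within each block $U_\alpha U_\beta=U_{\alpha\triangle\beta}$. So $x_m\mapsto U_{\{x_m\}}$ and $J\mapsto U_j=I\otimes\lambda_G(\gamma)\ne I$ define a representation of $\Gamma$. ∎

We use three published facts.

- **(A)** There is a finitely presented group for which the set of words that are trivial in every finite quotient is not r.e. (Slobodskoi 1981; stated in this form by Bridson and Wilton 2015, Theorem 2.1).
- **(B)** It is undecidable whether $J=1$ in the solution group of a given linear system over $\mathbb Z_2$ (Slofstra 2020, Corollary 3.3 with Theorem 2.2).
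- **(C)** There is a solution group in which $J\neq1$, but every finite-dimensional representation sends $J$ to $I$ (Slofstra 2020, Corollary 3.2 with Theorem 2.2).

**Theorem 14.** *The following hold, even when the conclusion is unary and the premises consist of five fixed binary FDs together with unary FDs and binary CDs.*

1. *The relation $\models_{\mathrm{fin}}$ is co-r.e. but not r.e.*
2. *The relation $\models_{\mathrm q}$ is neither r.e. nor co-r.e.*
3. *There are $\Sigma$ and $\varphi$ such that $\Sigma\models_{\mathrm{fin}}\varphi$ but $\Sigma\not\models_{\mathrm q}\varphi$. The counterexample can be chosen with at most four outcomes per variable.*

*Proof.* A measurement on $\mathbb C^n$ has at most $n$ non-zero projections. So the existence of a counterexample in dimension $n$ is expressed by a computable first-order sentence over the reals, whose truth is decidable by Tarski's theorem. Searching through all $n$ shows that $\models_{\mathrm{fin}}$ is co-r.e.

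By Lemma 12 and Theorem 11, the set in (A) many-one reduces to both $\models_{\mathrm{fin}}$ and $\models_{\mathrm q}$. Hence neither is r.e.

For the systems of Lemma 13, Theorem 11 gives $\Sigma_{\mathcal E}\models_{\mathrm q}\varphi$ iff $J=1$. The latter condition is r.e., and by (B) it is undecidable, so it is not co-r.e. Hence $\models_{\mathrm q}$ is not co-r.e.

Finally, item 3 follows by applying Lemma 13 and Theorem 11 to the group in (C). ∎

**Corollary 15.** *All three inclusions in (1) are strict. No proof system with an r.e. derivability relation is sound and complete for $\models_{\mathrm q}$ or for $\models_{\mathrm{fin}}$.*

*Proof.* Transitivity holds for $\models_{\mathrm q}$ by Theorem 5. It fails for $\models_{\mathbb R_{\ge0}}$: let $xy$ and $yz$ be pairs of equal uniform bits, and let $xz$ be a pair of independent uniform bits. The other two inclusions are strict by Theorem 14 and Example 8. The last claim follows from Theorem 14. ∎

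## 6 Conclusions and further directions

We studied entailment of FDs over the locally consistent families that arise from projective quantum measurements. Quantum theory restores transitivity, and with it classical reasoning from unary FDs. With five binary FDs, entailment is undecidable, has no effective axiomatisation, and distinguishes finite from infinite dimension.

**Future work.** Several questions remain open.

- Is entailment decidable in Bell scenarios, where each variable belongs to one party and a context contains at most one variable per party? Example 1 shows that it is not classical with four parties.
- Do fewer than five binary FDs suffice for undecidability? In particular, is entailment decidable with a single one?
- What is the exact degree of unsolvability of $\models_{\mathrm q}$?
- Which inferences are robust, in the sense that small errors in the premises force small errors in the conclusion, independently of the dimension?

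## References

Abramsky, S., and Brandenburger, A. 2011. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13:113036.

Abramsky, S.; Puljujärvi, J.; and Väänänen, J. 2021. Team semantics and independence notions in quantum physics. arXiv:2107.10817.

Albert, R., and Grädel, E. 2021. Unifying hidden-variable problems from quantum mechanics by logics of dependence and independence. arXiv:2102.10931.

Armstrong, W. W. 1974. Dependency structures of data base relationships. In *IFIP Congress*, 580–583.

Atserias, A.; Kolaitis, P. G.; and Severini, S. 2019. Generalized satisfiability problems via operator assignments. *J. Comput. Syst. Sci.* 105:171–198.

Barlag, T.; Hannula, M.; Kontinen, J.; Pardal, N.; and Virtema, J. 2025. Locally consistent K-relations: Entailment and axioms of functional dependence. arXiv:2505.11057.

Bridson, M. R., and Wilton, H. 2015. The triviality problem for profinite completions. *Invent. Math.* 202:839–874. Numbering as in arXiv:1401.2273.

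Chaves, R. 2013. Entropic inequalities as a necessary and sufficient condition to noncontextuality and locality. *Phys. Rev. A* 87:022102.

Cleve, R.; Liu, L.; and Slofstra, W. 2017. Perfect commuting-operator strategies for linear system games. *J. Math. Phys.* 58:012202.

Cosmadakis, S. S. 1985. *Equational Theories and Database Constraints.* Ph.D. thesis, MIT.

Cosmadakis, S. S., and Kanellakis, P. C. 1984. Functional and inclusion dependencies: A graph theoretic approach. In *PODS*.

Fritz, T. 2021. Quantum logic is undecidable. *Arch. Math. Logic* 60:329–341.

Fritz, T., and Chaves, R. 2013. Entropic inequalities and marginal problems. *IEEE Trans. Inf. Theory* 59(2):803–817.

Kühne, L., and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Le Maguet, L. 2026. Polyteam logics for quantum contextuality. arXiv:2611.00814.

Mermin, N. D. 1990. Quantum mysteries revisited. *Am. J. Phys.* 58:731–734.

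Ozawa, M. 2006. Quantum perfect correlations. *Ann. Phys.* 321:744–769.

Raeisi, S.; Kurzyński, P.; and Kaszlikowski, D. 2014. Entropic version of the Greenberger–Horne–Zeilinger paradox. arXiv:1409.7290.

Slobodskoi, A. M. 1981. Unsolvability of the universal theory of finite groups. *Algebra and Logic* 20:139–156.

Slofstra, W. 2019. The set of quantum correlations is not closed. *Forum Math. Pi* 7:e1.

Slofstra, W. 2020. Tsirelson's problem and an embedding theorem for groups arising from non-local games. *J. Amer. Math. Soc.* 33:1–56. Numbering as in arXiv:1606.03140.

Takesaki, M. 1979. *Theory of Operator Algebras I.* Springer.

## A Full proofs

For the proof of Theorem 11 we need one auxiliary construction. We say that variables $x$ and $x'$ *agree on $\psi$* if $[x=a]\psi=[x'=a]\psi$ for all $a$, where a missing outcome has projection $0$. Commuting variables that agree on $\psi$ satisfy $x\leftrightarrow x'$, witnessed by the identity function.

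**Lemma 16.** *If finitely many variables agree on $\psi$, there is a measurement that commutes with each of them and agrees with them on $\psi$. It uses one additional outcome.*

*Proof.* Let $\xi_a$ be the common vector for outcome $a$. These vectors are orthogonal and sum to $\psi$. Take the projection onto $\mathbb C\xi_a$ for outcome $a$, and give the additional outcome to the remaining subspace. Each non-zero $\xi_a$ is an eigenvector of all the given projections, so the new measurement commutes with them. ∎

### Full proof of Theorem 11

#### ( ⇐ ) From solutions to counterexamples

Let $(L,\eta,Q,\bar Q)$ be an operator solution over $G$ with $Q^j_\gamma=I$. For now we allow $\gamma=1$. We construct a model of $\Sigma_{\mathcal E}$ that is finite-dimensional if $L$ is.

**The space.** Let $\Omega=\{(h_0,h_1,h_2)\in G^3: h_0=1\}$ and $F=\ell^2(G)$. Let $o\in F$ and $\omega\in\ell^2(\Omega)$ be the normalised constant vectors, and let $F^\circ$ be the orthogonal complement of $o$ in $F$. Put $H=H_0\oplus H_1\oplus H_2$, where
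$$H_0=F\otimes\ell^2(\Omega),\qquad H_1=F^\circ\otimes\ell^2(\Omega),\qquad H_2=L\otimes\ell^2(\Omega).$$
Here $H_1$ is a separate copy of a subspace of $H_0$. The state is $\psi=o\otimes\omega\in H_0$. We also put $\psi'=\eta\otimes\omega\in H_2$.

**The variables $u_i$ and the keys.** We define these measurements by giving their values on orthogonal subspaces that span $H$.

- The variable $u_i$ has value $gh_i$ on $\delta_g\otimes\delta_h\in H_0$, and value $1$ on $H_1\oplus H_2$.
- The key $k_{i,\alpha}$ has value $h_i^{-1}h_{i+1}$ on $F\otimes\delta_h\subseteq H_0$ and on $F^\circ\otimes\delta_h\subseteq H_1$. It has value $h_i^{-1}gh_{i+1}$ on $(Q^\alpha_gL)\otimes\delta_h\subseteq H_2$.
- The mirror key $\bar k_{i,\alpha}$ is defined likewise, with $\bar Q^\alpha$ in place of $Q^\alpha$.

All these measurements preserve $H_0$, $H_1$ and $H_2$. By (O1), they commute as required by (C1) and (C2). On $H_0$, all keys and mirror keys with index $i$ have the value $u_i^{-1}u_{i+1}$. This gives the first four FDs of (F1) and the FDs between keys in (F2).

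**The variables $b_t$ and $b$.** Fix $t=(\alpha_0,\alpha_1,\alpha_2)\in T$. For $\mathbf g=(g_0,g_1,g_2)$ with $g_0g_1g_2=1$, put
$$Q_{\mathbf g}=Q^{\alpha_0}_{g_0}Q^{\alpha_1}_{g_1}Q^{\alpha_2}_{g_2},\qquad \pi_{\mathbf g}(h)=(1,\ g_0^{-1}h_1,\ g_2h_2).$$
By (O2), the $Q_{\mathbf g}$ are mutually orthogonal projections summing to $I$. Each $\pi_{\mathbf g}$ is a permutation of $\Omega$, and $h'=\pi_{\mathbf g}(h)$ satisfies
$$(h'_i)^{-1}\,g_i\,h'_{i+1}=h_i^{-1}h_{i+1}\qquad(i\in\mathbb Z_3).\tag{2}$$

Define $W_t\colon H_0\to H_1\oplus H_2$ as follows. On $F^\circ\otimes\ell^2(\Omega)$ it is the copying map onto $H_1$. On the orthogonal complement, put
$$W_t(o\otimes\delta_h)=\sum_{\mathbf g}Q_{\mathbf g}\eta\otimes\delta_{\pi_{\mathbf g}(h)}.$$
The vectors $Q_{\mathbf g}\eta$ are orthogonal and sum to $\eta$. Hence $W_t$ is an isometry and $W_t\psi=\psi'$.

By (O1), $Q_{\mathbf g}\eta$ lies in the ranges of both $Q^{\alpha_i}_{g_i}$ and $\bar Q^{\alpha_i}_{g_i}$. Together with (2), this shows that $W_t$ preserves the values of $k_{i,\alpha_i}$ and $\bar k_{i,\alpha_i}$. That is, $KW_t=W_tK$ on $H_0$ for every projection $K$ of these variables.

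Let $S_t$ be the self-adjoint involution that exchanges each $\xi\in H_0$ with $W_t\xi$ and fixes the orthogonal complement of $H_0\oplus W_tH_0$. Put $[b_t=\pm1]=(I\pm S_t)/2$. Each projection $K$ as above preserves $H_0$, $W_tH_0$ and the complement, and commutes with $S_t$ on each of them. So $b_t$ commutes with $k_{i,\alpha_i}$ and $\bar k_{i,\alpha_i}$.

We have $[b_t=\pm1]\psi=(\psi\pm\psi')/2$ for every $t$. We can therefore define $b$ by applying Lemma 16 to the variables $b_t$.

**The variables $v_i$.** Put
$$\xi_{i,a}=[u_i=a]\psi=(|G|\,|\Omega|)^{-1/2}\sum_{h\in\Omega}\delta_{ah_i^{-1}}\otimes\delta_h .$$
The component of $\xi_{i,a}$ in $o\otimes\ell^2(\Omega)$ is $\psi/|G|$. All the maps $W_t$ coincide on $\psi$ and on $F^\circ\otimes\ell^2(\Omega)$. Hence $\xi'_{i,a}=W_t\xi_{i,a}$ does not depend on $t$.

For fixed $i$, the planes spanned by $\xi_{i,a}$ and $\xi'_{i,a}$ are mutually orthogonal. Let $v_i$ have value $a$ on the plane with index $a$, and an additional value on the remaining subspace. Each plane is invariant under every $S_t$ and is spanned by eigenvectors of the projections of $u_i$. So $v_i$ commutes with every $b_t$ and with $u_i$, and it agrees with $u_i$ on $\psi$. This completes (C3) and (F2).

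**The variables $p,z_1,z_2,z_3$.** Let $\chi\colon G\to\{\pm1\}$ send $1$ to $1$ and all other elements to $-1$. Define the following functions of commuting measurements:
$$p=(b_{t_e},k_0),\qquad z_1=b_{t_j}\cdot\chi(k_{0,j}),\qquad z_3=b_{t_e}\cdot\chi(\gamma k_0).$$
In particular, $p$ commutes with $z_3$.

Regard $z_1$ and $z_3$ as self-adjoint involutions. They send $\psi$ to $\chi(k_{0,j})\psi'$ and $\chi(\gamma k_0)\psi'$, respectively. On $L\otimes\delta_h\subseteq H_2$, condition (O3) gives $k_{0,j}=\gamma h_1$ and $k_0=h_1$. So these two vectors are equal, and $z_1$ agrees with $z_3$ on $\psi$. Define $z_2$ by applying Lemma 16 to $z_1$ and $z_3$. The last FD of (F1) and all of (F3) now hold.

**The counterexample.** We have built a model over $\mathrm{Conts}(\Sigma_{\mathcal E}\cup\{\varphi\})$. Each FD of $\Sigma_{\mathcal E}$ is witnessed by a function that depends only on $G$, and not on the solution.

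The outcome $p=(1,1)$ has positive probability, because the $H_0$-component of $[p=(1,1)]\psi$ is $\frac12[k_0=1]\psi\ne0$. It occurs with $z_3=\chi(\gamma)$.

Now take the mixture of the model built from a non-trivial solution and the model built from the trivial solution over the same group. By Lemma 7, it satisfies $\Sigma_{\mathcal E}$. In it, $p=(1,1)$ occurs with both $z_3=-1$ and $z_3=1$, so it violates $\varphi$. If $|G|=2$, every variable has at most four outcomes.

#### ( ⇒ ) From counterexamples to solutions

Let a model $(H,\psi)$ satisfy $\Sigma_{\mathcal E}$ and violate $\varphi$. We construct a non-trivial operator solution on a subspace of $H$.

We may assume that all variables have the same finite outcome set $A$. Each pair in (F2) links a variable to one of $u_i$, $k_i$ or $b$, and its support is the graph of a partial bijection. After renaming the outcomes of the linked variables, we may thus assume that each pair in (F2) agrees on $\psi$.

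**Step 1: two keys disagree after $b$ is measured.** We claim that there are $c\in A$ and $\kappa\ne\kappa'$ such that
$$[k_{0,j}=\kappa][k_0=\kappa'][b=c]\psi\ne0.\tag{3}$$
Otherwise, $[k_{0,j}=\kappa][b=c]\psi=[k_0=\kappa][b=c]\psi$ for all $\kappa$ and $c$. Since $b$, $b_{t_j}$ and $b_{t_e}$ agree on $\psi$, this gives $V_{b_{t_j}k_{0,j}}=V_{b_{t_e}k_0}$. The variables $p,b_{t_e},k_0$ commute pairwise, so their distribution satisfies $p\to b_{t_e}k_0$. Lemma 4 now yields
$$V_{z_3}\subseteq V_{z_2}\subseteq V_{z_1}\subseteq V_{b_{t_j}k_{0,j}}=V_{b_{t_e}k_0}\subseteq V_p .$$
Hence $\varphi$ holds, a contradiction.

Fix $c,\kappa,\kappa'$ as in (3). Put $B_t=[b_t=c]$, $\zeta=[b=c]\psi$ and $\zeta_{i,a}=[v_i=a]\zeta$. Then $\sum_a\zeta_{i,a}=\zeta$. Since $v_i$ commutes with $b_t$ and agrees with $u_i$ on $\psi$,
$$\zeta_{i,a}=B_t[u_i=a]\psi\qquad\text{for every }t\in T.\tag{4}$$

**Step 2: finding sets of corner values.** Given $l$ and $\alpha$, use (E2) to choose an equation $t$ with $\alpha$ in position $l$. Both $k_{l,\alpha}$ and $\bar k_{l,\alpha}$ commute with $b_t$ and $u_i$, and they agree on $\psi$. So (4) gives
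$$[k_{l,\alpha}=\mu]\zeta_{i,a}=[\bar k_{l,\alpha}=\mu]\zeta_{i,a}\qquad(\mu\in A).\tag{5}$$

Let $\mathcal M$ be the von Neumann algebra generated by the projections of the keys, excluding the mirror keys. By (C1), the mirror keys commute with $\mathcal M$. The set
$$\mathcal I_{i,a}=\{M\in\mathcal M: M\zeta_{i,a}=0\}$$
is a weakly closed left ideal of $\mathcal M$.

It is also a right ideal. Indeed, let $M\in\mathcal I_{i,a}$, let $K$ be a key projection, and let $\bar K$ be the corresponding mirror projection. By (5),
$$MK\zeta_{i,a}=M\bar K\zeta_{i,a}=\bar KM\zeta_{i,a}=0.$$
So $\mathcal I_{i,a}$ is closed under right multiplication by the generators, and hence, being weakly closed, by all of $\mathcal M$.

Every weakly closed two-sided ideal of $\mathcal M$ has the form $\mathcal M(I-Z')$ for a central projection $Z'\in\mathcal M$ (Takesaki 1979, Section II.3). So there are central projections $Z_{i,a}$ such that, for $M\in\mathcal M$, we have $M\zeta_{i,a}=0$ iff $MZ_{i,a}=0$.

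By (E1) and (C1), the projections of $k_0,k_1,k_2$ and $k_{0,j}$ are also central in $\mathcal M$. Together with the $Z_{i,a}$, they generate a finite Boolean algebra of central projections. By (3), it has an atom $Z\le[k_{0,j}=\kappa][k_0=\kappa']$ with $Z\zeta\ne0$.

Define $D_i=\{a\in A: Z\le Z_{i,a}\}$. Since $Z$ is an atom, $ZZ_{i,a}$ equals $Z$ for $a\in D_i$ and $0$ otherwise. Therefore, for all $M\in\mathcal M$ with $ZM\ne0$,
$$ZM\zeta_{i,a}\ne0\quad\text{iff}\quad a\in D_i.\tag{6}$$
Taking $M=I$ and using $Z\zeta\neq0$ shows that each $D_i$ is non-empty.

**Step 3: key outcomes act as bijections.** By the FD $k_iu_i\to u_{i+1}$, there are functions $f_{i,\mu}\colon A\to A$ such that
$$[k_i=\mu][u_i=a][u_{i+1}=a']\psi\ne0\quad\text{implies}\quad a'=f_{i,\mu}(a).$$
The vector on the left is unchanged if $k_i$ is replaced by any $k_{i,\alpha}$, because these keys commute with the $u_l$ and agree on $\psi$.

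Let $t=(\alpha_0,\alpha_1,\alpha_2)\in T$, and let $K=\prod_i[k_{i,\alpha_i}=\mu_i]$ satisfy $ZK\ne0$. Call $(a_0,a_1,a_2)$ a *triangle* if $K\prod_i[u_i=a_i]\psi\ne0$. Every triangle satisfies $a_{i+1}=f_{i,\mu_i}(a_i)$ for all $i\in\mathbb Z_3$. It is therefore determined by any one of its coordinates.

By (C3) and (4), we have $K\zeta_{i,a}=B_tK[u_i=a]\psi$. This vector is $0$ unless $a$ is the $i$-th coordinate of a triangle. For a triangle $(a_0,a_1,a_2)$, uniqueness gives
$$K\zeta_{0,a_0}=K\zeta_{1,a_1}=K\zeta_{2,a_2}=B_tK\prod_i[u_i=a_i]\psi .$$
Now apply (6) with $M=K$. Every $a\in D_i$ is the $i$-th coordinate of a triangle, and this triangle lies in $D_0\times D_1\times D_2$. Hence
$$D_0\xrightarrow{f_{0,\mu_0}}D_1\xrightarrow{f_{1,\mu_1}}D_2\xrightarrow{f_{2,\mu_2}}D_0\quad\text{are bijections composing to the identity.}\tag{7}$$

Suppose $Z[k_{i,\alpha}=\mu]\neq0$. In any equation with $\alpha$ in position $i$, we can choose outcomes for the other two keys so that $ZK\ne0$. So $f_{i,\mu}$ restricts to a bijection $D_i\to D_{i+1}$.

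**Step 4: the solution.** Each $k_i$ has a single outcome $\varepsilon_i$ on the range of $Z$, and $\varepsilon_0=\kappa'$. By (7) for $t_e$, we can identify $D_0,D_1,D_2$ with one finite set $D$ so that each $f_{i,\varepsilon_i}$ becomes the identity.

Let $G$ be the symmetric group of $D$, with products composed from left to right. Let $\theta_i(\mu)\in G$ be the restriction of $f_{i,\mu}$ when this is a bijection $D_i\to D_{i+1}$, and let $\theta_i(\mu)=1$ otherwise.

The projection $Z$ commutes with all keys and mirror keys. Put $L=ZH$ and $\eta=Z\zeta/\|Z\zeta\|$, and define measurements on $L$ by
$$Q^{i,\alpha}_g=\sum_{\mu:\,\theta_i(\mu)=g}Z[k_{i,\alpha}=\mu],\qquad \bar Q^\alpha_g=\sum_{\mu:\,\theta_0(\mu)=g}Z[\bar k_{0,\alpha}=\mu].$$
Then $Q^{i,e}_1$ is the identity on $L$. By (7), for each equation $(\alpha_0,\alpha_1,\alpha_2)$,
$$Q^{0,\alpha_0}_{g_0}Q^{1,\alpha_1}_{g_1}Q^{2,\alpha_2}_{g_2}=0\quad\text{unless }g_0g_1g_2=1.\tag{8}$$

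For $i\ne l$, apply (8) to the equation with $\alpha$ in position $i$, its partner $\alpha'$ in position $l$, and $e$ in the remaining position. We obtain $Q^{i,\alpha}_gQ^{l,\alpha'}_{g'}=0$ unless $g'=g^{-1}$. Hence $Q^{i,\alpha}_g=Q^{l,\alpha'}_{g^{-1}}$. For any two values of $i$ we may take $l$ to be the third index. So $Q^\alpha:=Q^{i,\alpha}$ does not depend on $i$, and (8) becomes (O2).

The commutation conditions in (O1) follow from (C1). Summing (5) over $a$ and applying $Z$ gives $Q^\alpha_g\eta=\bar Q^\alpha_g\eta$. Since $Z\le[k_{0,j}=\kappa]$, condition (O3) holds with $\gamma=\theta_0(\kappa)$.

It remains to show that $\gamma\ne1$. Suppose $\gamma=1$ and choose $a\in D_0$. Then $f_{0,\kappa}(a)=f_{0,\kappa'}(a)$; call this value $a'$. Apply Step 3 to $t_j$ with $\mu_0=\kappa$, and to $t_e$ with $\mu_0=\kappa'$. In each case we obtain a triangle with $a_0=a$ and $a_1=a'$. Hence both
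$$[k_0=\kappa][u_0=a][u_1=a']\psi\quad\text{and}\quad[k_0=\kappa'][u_0=a][u_1=a']\psi$$
are non-zero. As $\kappa\ne\kappa'$, this contradicts the FD $u_0u_1\to k_0$.

The solution is therefore non-trivial. Since $L\subseteq H$, it is finite-dimensional whenever the counterexample is. ∎
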